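# How Far Below the Sandwich Can the Pairs Bootstrap Fall?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The sandwich estimator arises from the pairs bootstrap as the resample size tends to infinity. We prove a one-sided version of this connection at finite resample size. It holds for every full-rank data set with $d$ columns and every resample size above $2d$, with constants that depend on the data only through the leverages $h_i$.

Take the ordinary bootstrap of $N$ cases, with singular resamples discarded, and suppose that $\max h_i\to0$, that $\sum h_i^2$ is bounded, and that $\sum(h_i-d/N)^2\to c$. The bootstrap mean squared deviation is then asymptotically at least $e^{-c}$ times the sandwich variance, and this constant is attained. For the centered bootstrap variance we find the constant to within a factor $1+1/e$.

When all leverages are $O(d/N)$, the bootstrap standard error is asymptotically no smaller than the sandwich, whatever the responses, provided $d=o(N^{1/2})$. If also $\sum(h_i-d/N)^2\to0$, then $d=o(N^{2/3})$ suffices. Both thresholds are sharp. Finally, we give a correctly specified analysis of covariance, with vanishing leverages and a growing ratio of error variances, in which the sandwich interval is asymptotically exact and the interval based on the bootstrap standard error has coverage tending to zero.

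## 2 Introduction

Two standard errors are in common use when a linear model is treated as an approximation: the sandwich (White, 1980) and the pairs bootstrap (Freedman, 1981). Chapter 2 of (Pitkin, 2014), whose material also appears in (Buja et al., 2019), relates them in two ways. Empirically, on two data sets, the ratio of the sandwich standard error to the bootstrap standard error lies between 0.896 and 1.023. Theoretically, if $M$ cases are resampled from a frozen data set of size $N$, the sandwich is the asymptotic variance as $M\to\infty$.

The theory concerns $M=\infty$, while the tables concern $M=N$. We ask how much of the connection survives at finite $M$ when, as in that theory, nothing is assumed about how the data arose.

Earlier comparisons are asymptotic and use a sampling model. Under moment conditions, the bootstrap distribution is consistent with a growing number of predictors (Mammen, 1993). Consistency of the bootstrap variance needs additional uniform integrability (Gonçalves and White, 2005), as in the recent analysis of (Hounyo and Hwang, 2026). Without it, a consistent bootstrap distribution still has an asymptotically conservative second moment (Hahn and Liao, 2021). With Gaussian predictors, i.i.d. errors and $d$ proportional to $N$, the pairs bootstrap overestimates the variance (El Karoui and Purdom, 2018). These results suggest that the pairs bootstrap errs on the safe side. We prove a deterministic inequality in that direction and locate the dimensions at which the protection ends.

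Our starting point is that least squares becomes unbiased when samples are weighted by their Gram determinants. This idea appears in (Wu, 1986) and is developed for general populations in (Dereziński et al., 2022). We transfer information from the weighted law to the ordinary one by bounding second moments of the determinant. For a ratio estimator, the corresponding bias argument is due to (Hartley and Ross, 1954).

Section 3 defines the quantities to be compared. Section 4 states the inequality and shows how sharp it is. Section 5 gives the analysis of covariance, and Section 6 concludes. Proofs are collected in Section 7.

## 3 Populations, Resamples and Leverage

A resample is an i.i.d. sample from the empirical distribution, so we begin with a general population.

Let $Z=(X,Y)\sim P$, where $X\in\mathbb R^d$ is bounded, $\Sigma=E[XX^T]$ is nonsingular, and $E[Y^2]<\infty$. Let $\beta=\Sigma^{-1}E[XY]$ and $\delta=Y-X^T\beta$. No linearity or homoskedasticity is assumed. For a fixed contrast $a$, put
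$$\psi(Z)=a^T\Sigma^{-1}X\delta,\qquad AV=E[\psi^2].$$
Thus $AV$ is the asymptotic variance in sandwich form.

Let $\hat\beta_m$ be the least squares estimate from $m>2d$ independent cases. Write $\mathrm{Bias}_m$, $\mathrm{Var}_m$ and $\mathrm{MSE}_m$ for the exact bias, variance and mean squared error of $a^T\hat\beta_m$, given that the sample design is nonsingular.

The population leverage is $\ell(X)=X^T\Sigma^{-1}X$. Its mean is $d$, and we denote its essential supremum by $L$. Define
$$\lambda=\frac{E[\ell^2]}{m-2d},\qquad \omega=\frac{L}{m-2d},\qquad s=\lambda-\frac{d^2}{m},\qquad \rho=2\omega(4+\omega)(1+\lambda).\tag{1}$$
The leading quantity is $s$. The remainder $\rho$ vanishes when $\omega\to0$ and $\lambda$ stays bounded.

Now let $P$ be the empirical distribution of $N$ cases, with design matrix $\mathbf X$ of rank $d$, estimate $\hat\beta$, residuals $r_i$ and hat values $h_i$. Then $\ell(x_i)=Nh_i$ and $AV=N V_{sand}$, where
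$$V_{sand}=\sum_i\{a^T(\mathbf X^T\mathbf X)^{-1}x_i\}^2r_i^2 .$$
Let $\beta^*$ be computed from $M$ cases drawn with replacement, with singular resamples discarded. The bootstrap variance and mean squared deviation are
$$V_M=\frac MN\,\mathrm{Var}^*(a^T\beta^*),\qquad Q_M=\frac MN\,E^*\{a^T(\beta^*-\hat\beta)\}^2 .$$
The usual bootstrap standard error is $V_N^{1/2}$. For $m=M=N$,
$$s=\sum_i\Big(h_i-\frac dN\Big)^2+\frac{2d}{N-2d}\sum_ih_i^2 .\tag{2}$$

## 4 Comparison of Bootstrap and Sandwich Variances

### 4.1 Precise Statement

**Theorem 4.1.** *For every population as in Section 3 and every $m>2d$,*
$$AV\le e^s(1+\rho)\,m\,\mathrm{MSE}_m .\tag{3}$$
*If $\mathrm{MSE}_m$ is finite, then also*
$$AV\le e^s\{1+(\sqrt s+\sqrt\rho)^2\}\,m\,\mathrm{Var}_m,\tag{4}$$
$$\mathrm{Bias}_m^2\le(e^s-1)\,\mathrm{Var}_m .\tag{5}$$
*In particular, for every full-rank data set, every contrast and every $M>2d$, with (1) evaluated at $m=M$,*
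$$Q_M\ge\frac{e^{-s}}{1+\rho}\,V_{sand},\qquad V_M\ge\frac{e^{-s}}{1+(\sqrt s+\sqrt\rho)^2}\,V_{sand}.$$

The constants involve neither the responses nor the contrast. In the data-set version, both may be chosen after seeing the design.

**Corollary 4.2.** *Consider any sequence of full-rank data sets with $\max_i h_i=O(d/N)$. Then $V_{sand}\le(1+o(1))V_N$, uniformly over responses and contrasts, in each of these cases:*

*(a) $d=o(N^{1/2})$;*

*(b) $d=o(N^{2/3})$ and $\sum_i(h_i-d/N)^2\to0$.*

Indeed, $\sum h_i^2\le d\max h_i=O(d^2/N)$. Hence $\rho=O(d/N+d^3/N^2)$, and both terms of (2) vanish in either case.

The usual leverage-corrected sandwich estimators differ from $V_{sand}$ by a factor of at most $(1-\max h_i)^{-2}$. The corollary and the examples below therefore apply to them too.

### 4.2 The Range of the Ratio

**Theorem 4.3.** *Let $c>0$ and $M=N$. Each part asserts the existence of a sequence of designs with an intercept, with $N\to\infty$ and $\max h_i\le2d/N\to0$, together with a slope coefficient $a^T\beta$.*

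*(a) For each $t\ge1$ there are such designs with $d^2/N\to c/0.09$, $s\to c$ and $\rho\to0$, carrying two responses. For the first response, $V_N=Q_N$ and*
$$\frac{Q_N}{V_{sand}}\to e^{(t^2-2t)c},\qquad \limsup\frac{E^*|a^T(\beta^*-\hat\beta)|}{V_{sand}^{1/2}}\le e^{-tc}.$$
*For the second response, when $t=1$,*
$$\frac{V_N}{V_{sand}}\to e^{-c}\,\frac{1-e^{-c}}{c},\qquad \frac{\{E^*a^T(\beta^*-\hat\beta)\}^2}{V_N}\to e^c-1 .$$

*(b) There are such designs with $d^3/N^2\to c$ and $\sum(h_i-d/N)^2\to0$, carrying a response for which*
$$V_N/V_{sand}\to e^{-c/32}.$$

The theorem has the following consequences.

- **Inequalities (3) and (5) are asymptotically attained at every value of $s$.** Take $t=1$.
- **There is no converse to (3).** When $s\to c$ and $\rho\to0$, the possible finite limits of $Q_N/V_{sand}$ fill exactly the interval $[e^{-c},\infty)$.
- **Inequality (4) is sharp to within $1+1/e$.** The example exceeds the limiting bound $e^{-c}/(1+c)$ by the factor $1+c^{-1}\int_0^cue^{-u}du\le1+1/e$.
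- **Both thresholds in Corollary 4.2 are sharp.** Neither $o(\cdot)$ can be replaced by $O(\cdot)$.
- **The guarantee does not extend to quantiles.** For large $t$, Markov's inequality makes any fixed-level percentile interval an arbitrarily small multiple of $V_{sand}^{1/2}$ in length, however small $c$ is.

The designs are chains of weakly coupled blocks. The coefficient of interest is essentially a product of one factor per block, and resampling shrinks each factor slightly on average. These data sets are extreme, since both standard errors are tiny compared with the residuals. The next example is closer to practice.

## 5 Illustration on an Analysis of Covariance

Let a population have three equally likely strata. Stratum 1 is divided into $b$ equally likely groups, and strata 2 and 3 each form one group. Let $\xi$ be an independent random sign and put $\theta=1-6b/N$. Two covariates and the error are defined as follows.

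| Stratum | $U$ | $T$ | Error, given the predictors |
|---|---|---|---|
| 1 | $\xi$ | $\xi$ | $\mathcal N(0,1)$ |
| 2 | $\xi$ | $-\theta\xi$ | $\mathcal N(0,1)$ |
| 3 | $0$ | $\xi$ | $\mathcal N(0,\sigma^2)$ |

The response is a group effect plus $\beta_UU+\beta_TT$ plus the error. We draw $N$ independent cases and fit this correct model, so that $d=b+4$. The target is $\beta_U$.

**Theorem 5.1.** *Let $b$ and $\sigma$ depend on $N$ so that*
$$b/\sqrt N\to\infty,\qquad b\log N/N\to0,\qquad \sigma b/N\to\infty .$$
*With probability tending to one, the design is nonsingular and $\max h_i\le4d/N$. Moreover,*
$$\frac{\hat\beta_U-\beta_U}{V_{sand}^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad \frac{V_N}{V_{sand}}\xrightarrow{P}0 .$$
*Hence, for every fixed $z$, the coverage of $\hat\beta_U\pm zV_N^{1/2}$ tends to zero.*

The dimension may exceed $\sqrt N$ by an arbitrarily slowly growing factor. Alternatively, with $b=\lceil N/\log^2N\rceil$, it is enough to take $\sigma=\log^3N$.

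The mechanism is an incidental parameter effect (Neyman and Scott, 1948). Stratum 3 makes $\hat\beta_T$ noisy, and that noise reaches $\hat\beta_U$ through the within-group cross-product of $U$ and $T$. Centering within $b$ small groups lowers this cross-product from about $2b$ to about $b$. Resampling lowers it by $b$ once more, to nearly zero. The bootstrap therefore misses the main source of variation.

## 6 Conclusion

For arbitrary data, the connection between the sandwich and the pairs bootstrap survives at finite resample size as a one-sided inequality. Its strength can be read from the hat values before any resampling is done. When $s$ and $\rho$ are small, the bootstrap standard error cannot be much smaller than the sandwich. When $s$ is large, it can be far smaller, even though every leverage is negligible and the sandwich is correct.

Our examples rely on very unequal residual variances, which the assumption-lean framework permits. We make no claim of failure under homoskedasticity. The exact constant for the centered variance remains open within the factor $1+1/e$.

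## 7 Technical Appendix

Write $(m)_d=m(m-1)\cdots(m-d+1)$. The letter $K$ denotes a positive constant that may change from line to line.

### 7.1 Proof of Theorem 4.1

A linear change of coordinates lets us assume $\Sigma=I$, so that $\ell=|X|^2$ and $\psi=\delta\,a^TX$. Put
$$D=\det\sum_{i\le m}X_iX_i^T,\qquad W=\frac{D}{(m)_d},\qquad \Psi=\sum_{i\le m}\psi(Z_i),\qquad \gamma=E[\ell\psi].$$
Let $F=a^T(\hat\beta_m-\beta)$ if $D>0$, and $F=0$ otherwise.

**Lemma 7.1.** *$EW=1$, $E[W\Psi]=\gamma$, $E[WF]=0$ and $E[WF\Psi]=AV$.*

*Proof.* Let $A_1,\dots,A_m$ be i.i.d. matrices of rank at most one, with mean $I$. Expand $\det\sum A_i$ multilinearly in its columns. A term vanishes if it takes two columns from the same $A_i$. In every other term the columns are independent. Therefore
$$E\Big[\det\sum A_i\,\Big|\,A_1\Big]=(m-1)_d+(m-1)_{d-1}\operatorname{tr}A_1 .$$
Taking $A_i=X_iX_i^T$ gives $E[W\mid Z_1]=1+\{\ell(X_1)-d\}/m$.

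Next take $A_i=X_i(X_i+\delta_ia)^T$, which has mean $I$ because $E[X\delta]=0$. The matrix determinant lemma gives $\det\sum A_i=D(1+F)$, and both sides vanish when $D=0$. Subtracting the previous identity gives $E[WF\mid Z_1]=\psi(Z_1)/m$. The four claims follow by symmetry among the cases and $E\psi=0$. ∎

**Lemma 7.2.** *$E[W^2]\le e^s$. Moreover, for every real $u$,*
$$E[W^2(\Psi-u)^2]\le e^s\Big[(1+2\omega)\,m\,AV+\Big\{|2\gamma-u|+\sqrt{(\rho-2\omega)\,m\,AV}\Big\}^2\Big].$$

*Proof.* Let $g$ denote the Gram determinant of a list of vectors, equal to 1 for the empty list. By Cauchy–Binet,
$$D^2=\sum_{|S|=|S'|=d}g(X_S)\,g(X_{S'}).$$

*One pair of subsets.* Fix $S,S'$, and let $J=S\cap S'$ have size $k$. Condition on the cases in $J$. The term vanishes unless $g(X_J)>0$, so assume this.

Let $\Pi$ be the projection onto the span of $X_J$. Let $\tilde X\in\mathbb R^{d-k}$ give the coordinates of $(I-\Pi)X$ in an orthonormal basis of the complement. Then $E[\tilde X\tilde X^T]=I$ and $g(X_S)=g(X_J)\,g(\tilde X_{S\setminus J})$. The column expansion used above yields Andréief's identity,
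$$E\Big[g(\tilde X_{S\setminus J})\exp\Big\{\mathrm i v\sum_{i\in S\setminus J}\psi(Z_i)\Big\}\Big]=(d-k)!\,\det E\big[e^{\mathrm iv\psi}\tilde X\tilde X^T\big].$$
Thus $g(\tilde X_{S\setminus J})/(d-k)!$ is a probability density for the cases in $S\setminus J$.

Put $H_q=E[\psi^q\tilde X\tilde X^T]$ and differentiate the logarithm twice at $v=0$. Under this density, $\sum_{S\setminus J}\psi(Z_i)$ has mean
$$\operatorname{tr}H_1=\gamma-\int\psi\,|\Pi x|^2\,dP$$
and variance $\operatorname{tr}H_2-\operatorname{tr}(H_1^2)\le L\cdot AV\le\omega m\,AV$.

The same holds, independently, for $S'\setminus J$. The cases outside $S\cup S'$ contribute mean zero and variance at most $m\,AV$. Hadamard's inequality gives $g(X_J)\le\prod_{J}\ell(X_i)$. Hence the conditional expectation of $g(X_S)g(X_{S'})(\Psi-u)^2$ is at most
$$\{(d-k)!\}^2\prod_{i\in J}\ell(X_i)^2\cdot\big[(1+2\omega)\,m\,AV+(2\gamma-u+R_J)^2\big],\tag{6}$$
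where
$$R_J=\sum_{i\in J}\psi(Z_i)-2\int\psi\,|\Pi x|^2\,dP .$$

*Summing over pairs.* There are $\binom md\binom dk\binom{m-d}{d-k}$ pairs with overlap $k$. This count, multiplied by $\{(d-k)!/(m)_d\}^2$, equals
$$\frac{(m-d)_{d-k}}{k!\,(m)_d}\le\frac{(m-d)_d}{(m)_d}\cdot\frac1{k!\,(m-2d)^k}\le\frac{e^{-d^2/m}}{k!\,(m-2d)^k}.$$

The measure $d\pi=\ell^2\,dP/(m-2d)$ has mass $\lambda$. All terms are nonnegative, so we may extend the sum to every $k\ge0$. It follows that $E[W^2(\Psi-u)^2]$ is at most $e^{\lambda-d^2/m}=e^s$ times the expectation of the bracket in (6), taken when the cases in $J$ form a Poisson process of intensity $\pi$. Here $\Pi$ still denotes projection onto their span. Replacing $(\Psi-u)^2$ and the bracket by 1 gives $E[W^2]\le e^s$.

*The Poisson expectation.* We have
$$E\Big(\sum_J\psi\Big)^2=\int\psi^2d\pi+\Big(\int\psi\,d\pi\Big)^2\le(1+\lambda)\,\omega^2m\,AV .$$
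Since $\int|\Pi x|^2dP\le|J|$, Cauchy–Schwarz gives $(\int\psi|\Pi x|^2dP)^2\le|J|\,\omega m\,AV$. Also $E|J|=\lambda$. Therefore
$$E[R_J^2]\le\{2(1+\lambda)\omega^2+8\lambda\omega\}\,m\,AV\le(\rho-2\omega)\,m\,AV .$$
Minkowski's inequality completes the proof. ∎

*Proof of the theorem.* For (3) and (4) we may assume $AV>0$. By Lemma 7.1, $AV=E[F\cdot W(\Psi-2\gamma)]$. Cauchy–Schwarz, the bound $E[F^2]\le\mathrm{MSE}_m$, and Lemma 7.2 with $u=2\gamma$ give (3).

The variable $W(\Psi-\gamma)$ has mean zero and vanishes when $D=0$. Hence
$$AV=E\big[(F-\mathrm{Bias}_m)1_{D>0}\cdot W(\Psi-\gamma)\big].$$
Also $\gamma^2=\mathrm{Cov}(\ell,\psi)^2\le(E[\ell^2]-d^2)AV\le ms\,AV$. Cauchy–Schwarz and Lemma 7.2 with $u=\gamma$ give (4), because $2\omega+(\sqrt s+\sqrt{\rho-2\omega})^2\le(\sqrt s+\sqrt\rho)^2$.

Finally, condition on $D>0$ and put $W'=P(D>0)\,W$. Under the conditional law, $W'$ has mean 1 and variance at most $e^s-1$, and $W'F$ has mean zero. Thus $\mathrm{Bias}_m=-\mathrm{Cov}(W',F)$, which gives (5). ∎

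### 7.2 Proof of Theorem 4.3

We use two kinds of block, indexed by $j=1,2$. Each is a uniform distribution on finitely many vectors $\zeta=(1,U,\dots)\in\mathbb R^q$, together with a function $\eta$ of $\zeta$. In both, $E[\zeta\zeta^T]=I$ and $E[\zeta\eta]=0$.

**Kind 1** has $q=2$. Here $U$ is uniform on $\{\pm1,\pm2\}/\sqrt{5/2}$ and $\eta=U-1/U$.

**Kind 2** has $q=4$. The last three coordinates of $\zeta$ are uniform on the ten points
$$(uv,\,u,\,v),\qquad \big(0,\,u\sqrt{3/2},\,v\sqrt{3/2}\big),\qquad(\pm\sqrt3,\,0,\,0),\qquad u,v\in\{\pm1\}.$$
We set $\eta=uv$ on the second family and $\eta=0$ elsewhere. Note that $|\zeta|^2=4$ and $U\eta=0$ identically.

Let $\Delta_n$ be the coefficient of $U$ in the regression of $\eta$ on $\zeta$ from $n$ independent draws, with $\Delta_n=0$ if the design is singular. By Cauchy–Binet and Cramer's rule, a least squares fit is a weighted average of exact fits through $q$ cases. There are finitely many such fits, so $\Delta_n$ is uniformly bounded.

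**Lemma 7.3.** *For kind $j$, $n^jE\Delta_n\to-\mu$ and $n^jE\Delta_n^2\to\nu$. For kind 1, $\mu=\nu=0.36$. For kind 2, $\mu=1.44$ and $\nu=0.88$.*

*Proof.* Let $\hat E$ denote the sample mean, and put $\Gamma=\sqrt n(\hat E[\zeta\zeta^T]-I)$ and $\Lambda=\sqrt n\,\hat E[\zeta\eta]$. These are jointly asymptotically normal, and all their moments converge. Outside an event of exponentially small probability, $\|\Gamma\|\le\sqrt n/2$. Hence, with remainders measured in $L^2$,
$$\Delta_n=\frac{\Lambda_U}{\sqrt n}-\frac{(\Gamma\Lambda)_U}{n}+O(n^{-3/2}),$$
$$D_n:=\det\hat E[\zeta\zeta^T]=1+\frac{\operatorname{tr}\Gamma}{\sqrt n}+\frac{(\operatorname{tr}\Gamma)^2-\operatorname{tr}(\Gamma^2)}{2n}+O(n^{-3/2}).$$
Lemma 7.1 gives $E[D_n\Delta_n]=0$. Thus $E\Delta_n=-\mathrm{Cov}(D_n,\Delta_n)/ED_n$, where $ED_n\to1$.

For kind 1, $U\eta=U^2-1$. So $\Lambda_U=\operatorname{tr}\Gamma$, whose variance is $\mathrm{Var}(U^2)=0.36$.

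For kind 2, $\Lambda_U=\operatorname{tr}\Gamma=0$. Let primes denote an independent copy. The Gaussian fourth-moment formula, together with $U\eta=0$, gives
$$\mu=\lim\tfrac12\mathrm{Cov}\{\operatorname{tr}(\Gamma^2),(\Gamma\Lambda)_U\}=E[U\eta'(\zeta^T\zeta')^3],\qquad \nu=E[U^2\eta'^2(\zeta^T\zeta')^2].$$
Only $\zeta'$ in the second family contributes. For $\zeta$ in the first family, the four inner products are $1\pm\sqrt6$, where $U\eta'=1$, and $1,1$, where $U\eta'=-1$. For $\zeta$ in the third family they all equal 1. Therefore
$$\mu=\frac{4(38-2)}{100},\qquad \nu=\frac{4\cdot16+2\cdot12}{100}.\qquad∎$$

**The data set.** Let $n\to\infty$ through multiples of 40. Take $b=\lceil\kappa n^j\rceil$ blocks of kind $j$, where $\kappa>0$ is fixed. Each block has $n$ cases and lists every pair $(\zeta,\xi)$, with $\xi=\pm1$, equally often. Thus $N=bn$.

There are $d=qb$ predictors, arranged in $b$ groups. For a case in block $k$:

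- predictor group $k$ equals $\zeta$;
- if $k\ge2$, the $U$-coordinate of group $k-1$ equals $\varepsilon T$, where $T=U+t\eta$;
- all other predictors are zero.

The target is the coefficient of the $U$-coordinate of group $b$. The first response is $\xi$ on block 1, and the second response is $U$ on block 1. Both vanish on the other blocks. The block indicators sum to one, so replacing one of them by an intercept changes neither the target nor the leverages.

**Reduction to a product.** Consider any nonsingular weighting of the cases. Adjust for the predictors other than the $U$-coordinates; each of these is supported on one block. Let $A_k,B_k,C_k$ be the adjusted sums of $U^2$, $UT$ and $T^2$ in block $k$. Let $S$ be the adjusted sum of products of $U$ and the response in block 1.

The remaining normal equations are tridiagonal. Their diagonal entries are $A_k+\varepsilon^2C_{k+1}$, with $C_{b+1}=0$. Their off-diagonal entries are $\varepsilon B_k$, and the right side is $(S,0,\dots,0)^T$. The target coefficient is therefore
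$$(-\varepsilon)^{b-1}\,\frac{S\prod_{k\ge2}B_k}{\prod_kp_k},\qquad p_b=A_b,\quad p_{k-1}=A_{k-1}+\varepsilon^2\Big(C_k-\frac{B_k^2}{p_k}\Big).\tag{7}$$
Divide it by $(-\varepsilon)^{b-1}$, which affects none of the ratios in the theorem.

Call a block *regular* if its $\zeta$-design is nonsingular. If some block is irregular, its $A_k$ is zero and the numerator of (7) vanishes. If all blocks are regular, the whole design is nonsingular, and as $\varepsilon\to0$ the rescaled coefficient tends to
$$\Theta=\frac S{A_1}\prod_{k=2}^b(1+t\Delta^{(k)}).$$
Here $\Delta^{(k)}$ is the coefficient of Lemma 7.3, computed in block $k$. Set $\Theta=0$ if some block is irregular. In a resample, that event has probability at most $10be^{-n/10}\to0$. Discarding singular resamples thus changes raw moments only by a factor $1+o(1)$.

The sandwich variance is the sum of the squared derivatives of the coefficient with respect to the case weights, evaluated at unit weights. The rescaled form of (7) is a rational function of the weights and $\varepsilon$, with nonzero denominator at unit weights and $\varepsilon=0$. We may therefore differentiate $\Theta$ to find the limit as $\varepsilon\to0$:
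$$V_{sand}\to\frac1n\ \ \text{(first response)},\qquad V_{sand}\to\frac{0.36\,t^2(b-1)}n\ \ \text{(second response, kind 1)}.\tag{8}$$
In the same limit, the full-data coefficients tend to 0 and 1 respectively, and $h_i\to|\zeta_i|^2/n$.

For each $n$ there are finitely many resamples. We can thus fix $\varepsilon>0$ so small that every coefficient, sandwich variance and leverage is within $N^{-3}$ of its limit. It remains to compute the moments of $\Theta$.

**Moments.** Given the resampled block counts $n_1,\dots,n_b$, the blocks are independent. Let $R_k=1+t\Delta^{(k)}$ if block $k$ is regular, and $R_k=0$ otherwise. Irregularity and the event $|t\Delta^{(k)}|>1$ have conditional probabilities exponentially small in $n_k$. By Lemma 7.3, the conditional means of $R_k$, $|R_k|$ and $R_k^2$ have the form
$$1+\frac{\alpha+o(1)}{n_k^j},\qquad \alpha=-t\mu,\ \ -t\mu,\ \ t^2\nu-2t\mu\quad\text{respectively}.$$
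Chernoff's bound gives $\max_k|n_k/n-1|\to0$ in probability. The products of these conditional means over $k\ge2$ therefore tend in probability to $e^{\alpha\kappa}$.

Each conditional mean is at most $1+K(n_k+1)^{-j}$ in absolute value. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of their expectations. Also $E(n_k+1)^{-i}\le i!\,n^{-i}$ for positive integers $i$. The fourth moments of our products are thus at most $(1+Kn^{-j})^b$, which is bounded.

For the second response, $S/A_1=1$ when block 1 is regular. Uniform integrability gives
$$E\Theta\to e^{-t\mu\kappa},\qquad E\Theta^2\to e^{(t^2\nu-2t\mu)\kappa}.\tag{9}$$

For the first response, averaging over the signs $\xi$ gives
$$nE[(S/A_1)^2;\text{regular}\mid n_1]=nE[A_1^{-1};\text{regular}\mid n_1].$$
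On regular samples, $A_1$ is bounded away from zero, and $A_1/n_1$ concentrates exponentially at 1. The last display therefore tends to 1 in probability and is at most $Kn/(n_1+1)$, which is bounded in $L^4$. Hence
$$nE\Theta^2\to e^{(t^2\nu-2t\mu)\kappa},\qquad \limsup\sqrt n\,E|\Theta|\le e^{-t\mu\kappa}.\tag{10}$$
Sign symmetry makes both the full-data coefficient and its bootstrap mean exactly zero, so $V_N=Q_N$.

For (a), use kind 1 with $\kappa=c/0.36$. The limiting leverages are $1.4/n$ and $2.6/n$, while $d/N=2/n$. Thus $d^2/N\to c/0.09$, $s\to c$ and $\rho\to0$. The claims follow from (8)–(10).

For (b), use kind 2 with $t=1$, $\kappa=c/64$ and the first response. Every limiting leverage equals $d/N$, and $d^3/N^2\to c$. Since $\nu-2\mu=-2$, equations (8) and (10) give the ratio $e^{-c/32}$. ∎

### 7.3 Proof of Theorem 5.1

Let $e_i$ be the errors, and let $\sigma_j$ be their standard deviation in stratum $j$. In that stratum, let $A_j$ be the within-group sum of squares of $\xi$, and let $S_j$ be the within-group sum of products of $\xi$ and $e$. Put
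$$C=A_1-\theta A_2,\qquad D=(1+\theta)^2A_1A_2+(A_1+A_2)A_3 .$$
The design is nonsingular exactly when every group is present and $D>0$. Solving the two adjusted normal equations gives
$$\hat\beta_U-\beta_U=c_1S_1+c_2S_2+c_3S_3,\tag{11}$$
$$c_1=\frac{\theta(1+\theta)A_2+A_3}D,\qquad c_2=\frac{(1+\theta)A_1+A_3}D,\qquad c_3=-\frac CD .$$
The same formula holds for $\beta_U^*-\beta_U$ with starred quantities. In this proof, $P^*$ and $E^*$ refer to resampling before singular resamples are discarded.

**The cross-product.** Changing one case changes each $A_j$ by at most 4. By the bounded differences inequality (McDiarmid, 1989), $A_j$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(8N)}$. The same holds for $A_j^*$ given the data.

A group of $k$ i.i.d. values with variance $v$ has expected sum of squares $v(k-1_{k>0})$. Hence $EA_1=N/3-b+o(b)$, while $EA_2$ and $EA_3$ equal $N/3+O(1)$. Since $\sqrt N=o(b)$ and $(1-\theta)N/3=2b$,
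$$C=b+o_P(b).$$

Let group $g$ have size $n_g$ and empirical variance $v_g\in[0,1]$ of $\xi$, with $v_g=0$ if the group is empty. The same calculation under resampling gives
$$E^*A_j^*=A_j-\sum_{g\text{ in stratum }j}v_g\,P^*(n_g^*>0).$$
Each summand lies in $[0,1]$. Its expectation tends to 1, because $P^*(n_g^*>0)\ge1-e^{-n_g}$, $E[v_g\mid n_g]=1-1/n_g$ for $n_g\ge1$, and $n_g\to\infty$ in probability. By Markov's inequality, the sum for stratum 1 is $b-o_P(b)$. Thus $E^*C^*=o_P(b)$, and the concentration bound gives
$$\{E^*(C^*)^4\}^{1/4}=o_P(b).\tag{12}$$

Chernoff's bound gives $\min_gn_g=(1+o_P(1))N/(3b)$. The adjusted Gram matrix of $(U,T)$ has both eigenvalues of order $N$. So $h_i=1/n_g+O_P(1/N)$ uniformly, which proves the claims about the design.

**The sandwich.** Given the predictors, (11) is centered normal with variance $\tau^2=\sum_jc_j^2\sigma_j^2A_j$. We have $D=(2/3+o_P(1))N^2$, and strata 1 and 2 contribute $O_P(1/N)$ to $\tau^2$. Because $\sigma b/N\to\infty$,
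$$\tau^2=(3/4+o_P(1))\,\sigma^2b^2/N^3 .$$

For case $i$ in group $g$ of stratum $j$, put $u_i=c_j(\xi_i-\bar\xi_g)$. Then $V_{sand}=\sum u_i^2r_i^2$. Since $u_i^2\sigma_j^2\le4\tau^2/A_j$, Chebyshev's inequality gives $\sum u_i^2e_i^2/\tau^2\to1$ in probability.

The difference $e_i-r_i$ is the group mean $\bar e_g$ plus a combination of the two slope errors with bounded coefficients. Given the predictors, $\sum u_i^2\bar e_g^2$ has expectation at most $4(b+2)\tau^2/\min_jA_j=o_P(\tau^2)$. The slope errors are $O_P(\sigma/\sqrt N)$ and $\sum u_i^2=O_P(1/N)$, so they contribute $O_P(\sigma^2/N^2)=o_P(\tau^2)$ to $\sum u_i^2(e_i-r_i)^2$. Therefore $V_{sand}/\tau^2\to1$ in probability, and the sandwich $t$-statistic is asymptotically standard normal.

**The bootstrap.** Let $w_i$ be the resampling counts. Given these counts and the predictors, $S_j^*$ is centered normal with variance at most $4\sigma_j^2\sum w_i^2$. Since $E(\sum w_i^2)^2=O(N^2)$,
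$$E^*(S_j^*)^4=O_P(\sigma_j^4N^2).$$

On the event $\min_jA_j^*\ge N/4$, we have $|c_1^*|,|c_2^*|\le K/N$ and $|c_3^*|\le K|C^*|/N^2$. By (12) and Cauchy–Schwarz, nonsingular resamples in this event contribute
$$O_P(1/N)+o_P(\sigma^2b^2/N^3)=o_P(\tau^2)$$
to $E^*(\beta_U^*-\beta_U)^2$.

With probability tending to one, the complementary event has $P^*$-probability at most $6e^{-N/K}$. A positive $A_j^*$ is at least 2. Every nonsingular resample therefore has $D^*\ge4$ and $|c_j^*|\le KN$. The complementary event contributes $O_P(\sigma^2N^3e^{-N/K})=o_P(\tau^2)$.

Finally, the unconditional probability that a resample misses some group is at most
$$\sum_gEe^{-n_g}\le(b+2)\exp\{-(1-e^{-1})N/(3b)\}\to0 .$$
Hence $P^*(\text{nonsingular})\to1$ in probability. A variance is at most the second moment about any point, so
$$V_N\le E^*\big[(\beta_U^*-\beta_U)^2\mid\text{nonsingular}\big]=o_P(\tau^2).\qquad∎$$
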